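# Optimal Dual Certificates for Sparse Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Solvers for $\ell_1$-regularized Generalized Linear Models (GLM) stop when a duality gap is small. This gap often lags far behind the true suboptimality, which has prompted a search for better dual points. We determine, up to logarithmic factors, how far that search can go. For a normalized Lasso whose solution has Euclidean norm at most $R$, accuracy $\epsilon$ is reached after $O(R/\sqrt\epsilon)$ products with the design matrix. We prove that *certifying* this accuracy takes

$$\widetilde\Theta\Big(\min\big\{(R/(\lambda\epsilon))^{2/5},\ (\lambda^2\epsilon)^{-1/3},\ \lambda^{-2}\big\}\Big)$$

products, which can be polynomially more. The lower bound holds for every reliable stopping rule, including randomized rules that do not use duality. The upper bound comes from a deterministic algorithm that returns a feasible dual point and applies to every sparse GLM with a smooth non-negative loss. It improves the decay of the duality gap from $T^{-2}$ to $T^{-5/2}$, which is optimal.

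## 1. Introduction

The Lasso (Tibshirani, 1996) and its extensions to other losses are computed by iterative methods. Modern solvers maintain a feasible dual point alongside the primal iterate, for two purposes:

- *stopping*: the duality gap bounds the suboptimality without any prior knowledge of the solution;
- *discarding features*: screening rules (Ndiaye et al., 2017) and working sets (Johnson and Guestrin, 2015) become more effective as the gap shrinks.

The usual dual point is a rescaled residual (Mairal, 2010), and its gap can exceed the suboptimality by orders of magnitude. Massias et al. (2018, 2020) improve it by extrapolating past residuals. Their analysis applies once the signs of the solution are identified, and in that regime their gap sometimes matches the suboptimality. This leaves a basic question open: with the best possible dual point, can a solver know that it has converged about as soon as it has?

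Existing theory suggests that it can. Given a trusted bounded set containing a solution, accuracy certificates come at the primal rate (Nemirovski et al., 2010). Grimmer and Wang (2026) extract affine lower models from primal guarantees, and Burns and Liang (2026) compute certificates at accelerated rates. For the Lasso, however, the bound available in advance is only $\|\hat\beta\|_1\le\|y\|^2/(2\lambda)$, as used by Dünner et al. (2016). The speed of the solver depends on the unknown norm $\|\hat\beta\|$, which may be much smaller. The best certificate we know of that adapts to this norm comes from making a subgradient small (Nesterov, 2012; Lee et al., 2021) and then rescaling. It costs $O((\|\hat\beta\|/(\lambda\epsilon))^{1/2})$ products for normalized data.

In this paper, we answer the question negatively and find the cost of certification.

- Certifying is polynomially harder than solving. At a fixed small accuracy, some Lasso problems with $p$ features are solved in $O(1)$ products, while every reliable stopping rule needs $\Omega(p^{1/5})$. This happens even for $\lambda\ge\lambda_{\max}/3$.
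- The exponent $1/2$ above can be lowered to $2/5$, for all sparse GLMs, without sign identification or non-degeneracy.
- The upper and lower bounds match up to logarithms. A suitably constructed duality gap is therefore a nearly optimal stopping criterion.

We build on several earlier ideas. The use of the smallest singular value of a square Gaussian matrix for query lower bounds is due to Braverman et al. (2020). Our algorithm uses the accelerated level method of Lan (2015), with centers analyzed like the Steiner point in Bubeck et al. (2020). Slowly moving centers of this kind, and the resulting $T^{-3}$ rate for function values on an $\ell_1$ ball, appear in work on non-dual oracle complexity by Martínez-Rubio et al. (2026), which we cite from memory. We claim neither, and we prove the variant that we need. Our contribution is the complexity of certification, from above and from below.

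Section 2 sets up the model and states the main result. Section 3 proves the lower bounds for the Lasso. Section 4 gives the algorithm for general losses, and Section 5 completes the proof with a screening argument.

**Notation.** The design matrix is $X\in\mathbb R^{n\times p}$, with columns $X_j$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. The orthogonal projector onto $V$ is $\Pi_V$, the basis vectors are $e_i$, and $\mathbf 1$ is the all-ones vector. The conjugate of $F$ is $F^*$. For the Lasso, $\lambda_{\max}=\|X^\top y\|_\infty$. The symbols $\widetilde O$ and $\widetilde\Theta$ hide powers of $\log(p/(\lambda\epsilon))$.

## 2. GLMs, duality gaps and stopping rules

**Definition 1 (Sparse GLM).** Let $F:\mathbb R^n\to[0,\infty)$ be convex with $1/\gamma$-Lipschitz gradient, and let $\lambda>0$. A sparse GLM is the problem

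$$\hat\beta\in\arg\min_\beta\ \mathcal P(\beta):=f(\beta)+\lambda\|\beta\|_1,\qquad f(\beta):=F(X\beta).$$

We assume that $F_0:=F(0)>0$ and that a bound $L\ge\|X\|^2/\gamma$ is known. The Lasso is the case $F(u)=\frac12\|y-u\|^2$. An *$\epsilon$-solution* is a vector $\beta$ with $\mathcal P(\beta)\le\mathcal P(\hat\beta)+\epsilon$.

The dual problem maximizes $\mathcal D(\theta)=-F^*(-\lambda\theta)$ over $\Delta_X=\{\theta:\|X^\top\theta\|_\infty\le1\}$. Its solution is $\hat\theta=-\nabla F(X\hat\beta)/\lambda$, and $\mathcal D(\hat\theta)=\mathcal P(\hat\beta)$ (see Massias et al., 2020). Any $\beta$ gives the feasible point

$$\theta_{\rm res}(\beta)=-\nabla F(X\beta)\big/\max(\lambda,\|\nabla f(\beta)\|_\infty).$$

Algorithms know $F$, $\lambda$ and $\epsilon$. They access $X$ through adaptively chosen *products* $v\mapsto Xv$ and $u\mapsto X^\top u$. They may be randomized, and all other computation is free. A gradient costs two products, reading a column costs one, and combining past residuals costs nothing.

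**Definition 2 (Solving and certifying).** Let $\mathcal I(R)$ be the set of Lasso instances with $\|X\|\le1$ and $\|y\|\le1$ that have a solution of norm at most $R$. The *cost* of an algorithm is the supremum over $\mathcal I(R)$ of its expected number of products.

- $N_{\rm solve}$ is the least cost of an algorithm that returns an $\epsilon$-solution with probability at least $2/3$ on each instance of $\mathcal I(R)$.
- $N_{\rm cert}$ is the least cost of an algorithm that does so on each instance of $\mathcal I(\infty)$.

Both costs are measured on $\mathcal I(R)$. The difference is that a certifying algorithm cannot rely on the bound $R$ for its correctness. Any solver that runs until its duality gap is at most $\epsilon$ is a certifying algorithm, whatever dual point it uses.

**Theorem 3 (Complexity of the Lasso).** *There is an absolute constant $c_0>0$ such that, for $\lambda,\epsilon\in(0,c_0]$, $R\ge1$ and $n,p\ge\lambda^{-2}$,*

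$$N_{\rm solve}=\widetilde\Theta\Big(\min\Big\{\frac R{\sqrt\epsilon},\ \frac1{(\lambda^2\epsilon)^{1/3}},\ \frac1{\lambda^2}\Big\}\Big),\tag{1}$$

$$N_{\rm cert}=\widetilde\Theta\Big(\min\Big\{\Big(\frac R{\lambda\epsilon}\Big)^{2/5},\ \frac1{(\lambda^2\epsilon)^{1/3}},\ \frac1{\lambda^2}\Big\}\Big).\tag{2}$$

*The lower bounds hold without logarithmic factors. The upper bound in (2) is attained by a deterministic algorithm that does not know $R$ and returns $\beta$ and $\theta\in\Delta_X$ with $\mathcal P(\beta)-\mathcal D(\theta)\le\epsilon$.*

**Remark 4.** Take $R=1$, $\epsilon=c_0$ and $n=p=\lambda^{-2}$. Then $N_{\rm solve}=O(1)$ by FISTA (Beck and Teboulle, 2009), whereas $N_{\rm cert}=\widetilde\Theta(p^{1/5})$. So no construction of dual points can keep the gap within a constant factor of the suboptimality at constant-factor overhead.

## 3. Lower bounds: the Lasso case

### 3.1 Invertibility cannot be confirmed quickly

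The *view* of an algorithm consists of its random bits, its queries and the answers it receives.

**Proposition 5.** *Let $C_0=16000$, $c_1=1/322$ and $c_2=c_1/17$. Let $d$ be large enough, and let $h=(\mathbf 1/\sqrt d,\,0)\in\mathbb R^d\times\mathbb R^d$. There are two laws $\mathbb P$ and $\mathbb P'$ for a matrix $A\in\mathbb R^{2d\times2d}$ with the following properties.*

*(a) With $\mathbb P$-probability at least $0.97$, $\|A\|\le1/4$ and $\|A^{-1}\|\le C_0d$.*

*(b) With $\mathbb P'$-probability at least $1-c_1/8$, $\|A\|\le1/4$ and some unit vector $z$ satisfies $\|Az\|\le d^{-4}$ and $\langle h,z\rangle\ge c_2$.*

*(c) If an algorithm makes at most $d/2$ products with $A$ or $A^\top$, every event $\mathcal E$ determined by its view satisfies $\mathbb P'(\mathcal E)\ge c_1\mathbb P(\mathcal E)$.*

**Proof.** Under $\mathbb P$, let $G\in\mathbb R^{d\times d}$, $w,g\in\mathbb R^d$ and $\xi\in\mathbb R$ have independent standard Gaussian entries. Define $D\in\mathbb R^{d\times d}$ by $(Dx)_i=x_i-x_{i+1}$, with $x_{d+1}=0$. Then $D\mathbf 1=e_d$, $\|D\|\le2$ and $\|D^{-1}\|\le d$. Set

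$$A=\frac1{20}\begin{pmatrix}D&-e_dw^\top/\sqrt d\\0&G/\sqrt d\end{pmatrix},\qquad\text{so that}\qquad A^{-1}=20\begin{pmatrix}D^{-1}&\mathbf 1w^\top G^{-1}\\0&\sqrt d\,G^{-1}\end{pmatrix}.$$

Let $S=\|G^{-1}\|_F$, $s=d^{10}$ and $W=\min(1,S^2/s^2)$. We define $\mathbb P'$ as the law with density $W/\mathbb EW$ with respect to $\mathbb P$.

*Preliminary estimates.* Let $H\neq0$ be a fixed matrix, and let $\pi_i$ be its squared singular values, normalized to have sum one. By Markov's inequality,

$$\mathbb P\big(\|Hg\|\le\tfrac14\|H\|_F\big)\le e^{1/2}\,\mathbb Ee^{-8\sum_i\pi_ig_i^2}=e^{1/2}\prod_i(1+16\pi_i)^{-1/2}\le\sqrt{e/17}<\tfrac12.\tag{3}$$

For a unit vector $v$, let $\nu_v$ be a unit normal to $G(v^\perp)$. The vector $G^{-\top}v$ is orthogonal to $G(v^\perp)$ and has inner product one with $Gv$. Hence

$$\|G^{-\top}v\|=1/|\langle\nu_v,Gv\rangle|.\tag{4}$$

For fixed $v$, the vectors $\nu_v$ and $Gv$ are independent. Thus $\|G^{-\top}g\|$ has the law of $\|g\|/|\xi|$. Together with (3), this gives

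$$\mathbb P(\|G^{-\top}g\|\ge t)\le0.8\sqrt d/t,\qquad\mathbb P(S\ge t)\le2\,\mathbb P(\|G^{-\top}g\|\ge t/4)\le7\sqrt d/t.\tag{5}$$

In particular, $\mathbb EW=\int_0^s2ts^{-2}\,\mathbb P(S\ge t)\,dt\le14\sqrt d/s$.

*Proof of (c).* Add $w$ to the view. A product with $A$ or $A^\top$ then reduces to one product with $G$ or $G^\top$. Let $V$ and $U$ be the spans of the vectors multiplied by $G$ and by $G^\top$, respectively.

Each answer is a linear function of $G$, selected on the basis of earlier answers. By induction on the queries, $G$ is conditionally a standard Gaussian restricted to the affine space that the answers define. That is, given the view, $G$ has the law of

$$G\Pi_V+\Pi_UG\Pi_{V^\perp}+\Pi_{U^\perp}\widetilde G\,\Pi_{V^\perp},$$

where the first two terms are known and $\widetilde G$ is a fresh Gaussian matrix.

The space $Y=(V+G^\top U)^\perp$ is determined by the view and has dimension at least $d/2$. For a unit vector $v\in Y$, we have $Gv=\Pi_{U^\perp}\widetilde Gv$. This vector is conditionally independent of $G\Pi_{v^\perp}$, and hence of $\nu_v$. Given the view and $\nu_v$, the variable $\langle\nu_v,Gv\rangle$ is therefore a centered Gaussian of variance at most one.

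Apply (4) to the direction of $\Pi_Yg$. By (3), $\|\Pi_Yg\|\ge\sqrt{d/2}/4$ with probability at least $1/2$. Also $\mathbb P(|\xi|\le t)\ge t/2$ for $t\le1$. It follows that

$$\mathbb P\big(\|G^{-\top}\Pi_Yg\|\ge s\ \big|\ \text{view}\big)\ge\frac{\sqrt d}{23s}.$$

Given both the view and $G$, the same event has probability at most $W$, by Markov's inequality. Therefore

$$\mathbb E[W1_{\mathcal E}]\ge\mathbb P(\mathcal E)\,\frac{\sqrt d}{23s}.\tag{6}$$

Dividing by $\mathbb EW\le14\sqrt d/s$ proves (c).

*Proof of (a).* Each of the bounds $\|G\|\le3\sqrt d$ and $\|w\|\le2\sqrt d$ fails with probability at most $e^{-d/2}$ (Davidson and Szarek, 2001). Together they give $\|A\|\le1/4$. By (5), each of the bounds $S\le700\sqrt d$ and $\|G^{-\top}w\|\le100\sqrt d$ fails with probability at most $0.01$. Together they give $\|A^{-1}\|\le20(700d+100d)$.

*Proof of (b).* By (6), $\mathbb EW\ge\sqrt d/(23s)$. Hence, as $d\to\infty$,

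$$\mathbb P'(\|G\|>3\sqrt d)\le23s\,e^{-d/2}\to0,\qquad\mathbb P'(S\le d^{9/2})\le23d^9/s\to0.$$

Under $\mathbb P'$, the vector $w$ is still standard Gaussian and independent of $G$. Let $v$ be a unit right singular vector of $G$ for its smallest singular value, chosen as a function of $G$. If $S>d^{9/2}$, then $\|Gv\|\le d^{-4}$. The variable $t=\langle w,v\rangle$ is standard Gaussian, so $|t|\ge c_1/16$ except with probability at most $c_1/16$.

The vector $\tilde z=(t\mathbf 1/\sqrt d,\,v)$ satisfies

$$20A\tilde z=(0,\,Gv/\sqrt d),\qquad\langle h,\tilde z\rangle=t,\qquad\|\tilde z\|^2=1+t^2.$$

We take $z=\operatorname{sign}(t)\,\tilde z/\|\tilde z\|$. ∎

### 3.2 Embedding least squares in a Lasso

One extra observation fixes the $\ell_1$ norm of the solution at $1/(16\lambda)$. A least squares problem can then spend this budget at no charge. The unused part is spread over many features, which keeps the Euclidean norm small.

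**Lemma 6.** *Let $Z$ have $m$ columns, with $\|Z\|\le1/2$ and $4m\le p_0:=\lfloor1/(32\lambda^2)\rfloor$. Let $\|v\|\le1/2$, $Q(x)=\frac12\|v-Zx\|^2$ and $B=1/(16\lambda)$. Consider the Lasso with $p_0$ features*

$$X=\begin{pmatrix}4\lambda\mathbf 1^\top&4\lambda\mathbf 1^\top&4\lambda\mathbf 1^\top\\Z&-Z&0\end{pmatrix},\qquad y=\begin{pmatrix}1/2\\v\end{pmatrix}.$$

*For $\beta=(\beta',\beta'',\beta''')$, write $x(\beta)=\beta'-\beta''$. Then:*

1. *The instance belongs to $\mathcal I(\infty)$, and $\lambda_{\max}=2\lambda+\|Z^\top v\|_\infty$.*
2. *Every $\epsilon$-solution satisfies $Q(x(\beta))\le\min_{\|x\|_1\le B}Q(x)+\epsilon$.*
3. *If $R\ge1$ and $Q$ has a global minimizer with $\|\hat x\|_1\le B$ and $\|\hat x\|\le R/2$, the instance belongs to $\mathcal I(R)$.*

**Proof.** We have $\|X\|^2\le16\lambda^2p_0+2\|Z\|^2\le1$, and the rest of the first claim is immediate.

The function $t\mapsto\frac12(\frac12-4t)^2+|t|$ has minimum $3/32$, attained at $t=1/16$. Taking $t=\lambda\sum_j\beta_j$ shows that

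$$\mathcal P(\beta)\ge3/32+Q(x(\beta))\quad\text{for all }\beta.$$

Conversely, let $\|x\|_1\le B$. Take for $\beta'$ and $\beta''$ the positive and negative parts of $x$, and spread the mass $B-\|x\|_1$ evenly over $\beta'''$. Then $\mathcal P(\beta)=3/32+Q(x)$. Since $p_0\ge1/(64\lambda^2)$, we also have $\|\beta\|^2\le\|x\|^2+2B^2/p_0\le\|x\|^2+1/2$. The last two claims follow. ∎

Padding with zero rows and columns gives the prescribed $n$ and $p$. Below, $Z$ is built from $A$, and each product with $X$ or $X^\top$ is simulated by one product with $A$ or $A^\top$.

### 3.3 Lower bounds for solving and certifying

In both proofs we first fix a small absolute constant $c$, and then take $c_0$ small enough in terms of $c$. This makes $d$ as large as needed.

**Proposition 7.** *The lower bound in (1) holds.*

**Proof.** Let $d$ be the integer part of $c$ times the minimum in (1). Apply Lemma 6 with $Z=A^\top$ and $v=\eta h$, where $\eta=4\sqrt\epsilon/c_2$. On the event of Proposition 5(a), $\hat x=\eta A^{-\top}h$ satisfies

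$$Q(\hat x)=0,\qquad\|\hat x\|\le C_0\eta d\le R/2,\qquad\|\hat x\|_1\le\sqrt{2d}\,C_0\eta d\le B.$$

So the instance belongs to $\mathcal I(R)$.

Suppose that a solving algorithm has cost at most $d/100$. Let $\mathcal E$ be the event that it stops within $d/2-1$ products and that $x=x(\beta)$ satisfies

$$\|A^\top x-\eta h\|\le\sqrt{2\epsilon},\qquad\|x\|\le2C_0\eta d.$$

One further product decides $\mathcal E$. On event (a), the first inequality holds for every $\epsilon$-solution, and it implies the second. Markov's inequality gives $\mathbb P(\mathcal E)\ge0.97(2/3-0.03)>1/2$. By (c), $\mathbb P'(\mathcal E)\ge c_1/2$.

On event (b), however, $\mathcal E$ would imply

$$\sqrt{2\epsilon}\ge\langle z,\eta h-A^\top x\rangle\ge c_2\eta-2C_0\eta d^{-3}\ge c_2\eta/2=2\sqrt\epsilon,$$

which is false. So $\mathbb P'(\mathcal E)\le c_1/8$, a contradiction. ∎

For certification, we use instances on which $x=0$ is already accurate. The algorithm cannot exclude a nearly flat direction along which the objective keeps decreasing.

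**Proposition 8.** *The lower bound in (2) holds. For $\epsilon>\lambda^4$, it holds even if all instances are required to satisfy $\lambda_{\max}/3\le\lambda\le\lambda_{\max}/2$.*

**Proof.** If $\epsilon\le\lambda^4$, the minimum in (1) is $\lambda^{-2}$, and $N_{\rm cert}\ge N_{\rm solve}$ suffices. Assume $\epsilon>\lambda^4$, and set

$$d=\Big\lfloor c\min\big\{(R/(\lambda\epsilon))^{2/5},\,(\lambda^2\epsilon)^{-1/3}\big\}\Big\rfloor\le c\lambda^{-2},\qquad\kappa=400/c_2,\qquad\zeta=\kappa\lambda\epsilon\sqrt d.$$

Apply Lemma 6 with

$$Z=\begin{pmatrix}\zeta h^\top\\A\end{pmatrix},\qquad v=\tfrac12e_1,\qquad Q(x)=\tfrac12\big(\tfrac12-\zeta\langle h,x\rangle\big)^2+\tfrac12\|Ax\|^2.$$

Since $\zeta\le\kappa\epsilon\le1/4$, we have $\|Z\|\le1/2$ on events (a) and (b). Moreover $\|Z^\top v\|_\infty=\kappa\lambda\epsilon/2\le\lambda$, which gives the claim on $\lambda_{\max}$.

*On event (a).* For every $x$,

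$$Q(x)\ge\frac18-\frac\zeta2\|x\|+\frac{\|x\|^2}{2C_0^2d^2}\ge\frac18-\frac{\kappa^2C_0^2\lambda^2\epsilon^2d^3}8\ge\frac18-\epsilon.\tag{7}$$

Since $Q(0)=1/8$, the first inequality also shows that a minimizer satisfies $\|\hat x\|\le\zeta C_0^2d^2$. Consequently,

$$\|\hat x\|\le\kappa C_0^2\lambda\epsilon d^{5/2}\le R/2,\qquad\|\hat x\|_1\le\sqrt2\,\kappa C_0^2\lambda\epsilon d^3\le B.$$

So the instance belongs to $\mathcal I(R)$.

*On event (b).* The vector $x=Bz/\sqrt{2d}$ has $\|x\|_1\le B$, and

$$t:=\zeta\langle h,x\rangle=\frac{\kappa\epsilon\langle h,z\rangle}{16\sqrt2}\in[17\epsilon,\tfrac12].$$

We have $d\ge\frac c2(\lambda^2\epsilon)^{-1/5}$, so $d^9\ge1/(\lambda^2\epsilon)$ for small $c_0$. Therefore

$$Q(x)\le\frac18-\frac t4+\frac1{\lambda^2d^9}\le\frac18-3\epsilon.$$

By Lemma 6, every $\epsilon$-solution then satisfies

$$Q(x(\beta))\le1/8-2\epsilon.\tag{8}$$

*Comparison.* Suppose that a certifying algorithm has cost at most $d/64-1$. Run eight independent copies, and evaluate $Q$ at each output. Let $\mathcal E$ be the event that all of this takes at most $d/2$ products and that all eight values are at least $1/8-\epsilon$.

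On event (a), the expected total number of products is at most $d/8$. By (7) and Markov's inequality, $\mathbb P(\mathcal E)\ge0.97\cdot3/4>1/2$. Applying (c) to the procedure truncated at $d/2$ products gives $\mathbb P'(\mathcal E)\ge c_1/2$.

On event (b), the instance belongs to $\mathcal I(\infty)$. By (8), $\mathcal E$ then requires all eight copies to fail. Hence $\mathbb P'(\mathcal E)\le c_1/8+3^{-8}\le c_1/4$, a contradiction. ∎

## 4. Generalized linear models

We return to a general loss. From now on, $\ell=\log(2ep)$ and $q=1+1/\ell$.

**Theorem 9 (Fast certificates for sparse GLMs).** *Let $\epsilon\in(0,1)$, let $\hat\beta$ be any solution, and set*

$$T_*=1+\min\Big\{\Big(\frac{4L\|\hat\beta\|}{\lambda\epsilon}\Big)^{2/5},\ \Big(\frac{4L\|\hat\beta\|_1}{\lambda\epsilon}\Big)^{1/3}\Big\}.$$

*Algorithm 1 below returns $\beta$ and $\theta\in\Delta_X$ with $\mathcal P(\beta)-\mathcal D(\theta)\le\epsilon F_0$. Its number of products is*

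$$O\Big(T_*\,\ell\sqrt{\log(2T_*\ell)}\ \log\Big(\frac2\epsilon+\frac{LF_0}{\lambda^2\epsilon^2}\Big)\Big).$$

The proof occupies the rest of this section.

### 4.1 A split regularization

The loss caused by rescaling depends on the $\ell_\infty$ norm of a subgradient, which can be much smaller than its Euclidean norm. To exploit this, we write the coefficient vector as $\beta(z)=a+b$, with $z=(a,b)\in\mathbb R^p\times\mathbb R^p$. For an integer $T\ge1$, define

$$\Phi(z)=\mathcal P(a+b)+\psi(z),\qquad\psi(z)=\frac L{2T^2}\|a\|^2+\frac L{2T^3}\|b\|_q^2.$$

We have $\|b\|_q\le\|b\|_1\le e\|b\|_q$. The function $\frac12\|b\|_q^2$ is differentiable, and its gradient has dual norm $\|b\|_q$. It is also $(q-1)$-strongly convex for $\|\cdot\|_q$ (Ball et al., 1994). Let $z^*=(a^*,b^*)$ be the minimizer of $\Phi$.

**Lemma 10.** *Let $\omega=\min\{\|\hat\beta\|T^{-5/2},\|\hat\beta\|_1T^{-3}\}$. Suppose that $\Phi(z)\le F_0$ and $\Phi(z)\le\Phi(z^*)+\delta$. Then $\beta=\beta(z)$ satisfies*

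$$\mathcal P(\beta)-\mathcal D(\theta_{\rm res}(\beta))\le\delta+\frac{2F_0}\lambda\big(L\omega+\sqrt{2L\delta}\big).$$

**Proof.** Let $\beta^*=\beta(z^*)$. Compare $\Phi(z^*)$ with $\Phi(\hat\beta,0)$ and $\Phi(0,\hat\beta)$. Since $\mathcal P(\beta^*)\ge\mathcal P(\hat\beta)$, we obtain

$$\|b^*\|_q\le\min\{\sqrt T\|\hat\beta\|,\|\hat\beta\|_1\}=T^3\omega.$$

By optimality, there is $\sigma\in\partial\|\cdot\|_1(\beta^*)$ such that both blocks of $-\nabla\psi(z^*)$ equal $\nabla f(\beta^*)+\lambda\sigma$. The second block gives $\|\nabla f(\beta^*)+\lambda\sigma\|_\infty\le L\omega$. The same optimality condition yields

$$\begin{aligned}\Phi(z)-\Phi(z^*)={}&\big[f(\beta)-f(\beta^*)-\langle\nabla f(\beta^*),\beta-\beta^*\rangle\big]+\lambda\big[\|\beta\|_1-\langle\sigma,\beta\rangle\big]\\&+\big[\psi(z)-\psi(z^*)-\langle\nabla\psi(z^*),z-z^*\rangle\big].\end{aligned}\tag{9}$$

Each of the three terms is non-negative, and hence at most $\delta$. The first is at least $\|\nabla f(\beta)-\nabla f(\beta^*)\|^2/(2L)$. Therefore

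$$\|\nabla f(\beta)+\lambda\sigma\|_\infty\le\nu:=L\omega+\sqrt{2L\delta}.$$

Put $\alpha=\lambda/\max(\lambda,\|\nabla f(\beta)\|_\infty)$, so that $1-\nu/\lambda\le\alpha\le1$. Since $F^*$ is convex and $F^*(0)=-\inf F\le0$,

$$\begin{aligned}\mathcal D(\theta_{\rm res}(\beta))=-F^*(\alpha\nabla F(X\beta))&\ge\alpha\big(f(\beta)-\langle\nabla f(\beta),\beta\rangle\big)\\&\ge\alpha\mathcal P(\beta)-\delta-\nu\|\beta\|_1.\end{aligned}$$

The last step uses the bound on the second term of (9). We conclude with $\lambda\|\beta\|_1\le\mathcal P(\beta)\le F_0$. ∎

It remains to minimize $\Phi$ to high accuracy in about $T$ products. The condition number of the second block is of order $T^3$, so ordinary acceleration would guarantee only about $T^{3/2}$. We gain the missing factor from the small Gaussian width of the $\ell_1$ ball.

### 4.2 Centers that rarely jump

Fix $\bar z=(\bar a,\bar b)$ and $\rho>0$. Set $M=8\rho T\sqrt\ell$ and

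$$K_0=\{(a,b):\ \|a-\bar a\|\le\rho\sqrt{8T},\ \|b-\bar b\|_1\le M\}.\tag{10}$$

For a non-empty compact convex set $K\subset K_0$ and $g\in\mathbb R^p$, define

$$\varphi_K(g)=\max_{(a,b)\in K}\ \langle g,b-\bar b\rangle-\frac{\|a-\bar a\|^2}{2\rho}.$$

This function is convex and $M$-Lipschitz. Wherever it is differentiable, the maximizer $(a_K(g),b_K(g))$ is unique and $\nabla\varphi_K(g)=b_K(g)-\bar b$. For a standard Gaussian $g$, the *center* of $K$ is

$$\mathsf c(K)=\mathbb E\,(a_K(g),b_K(g))\in K.$$

**Lemma 11.** *Let $K_0\supset K_1\supset\cdots$ be non-empty compact convex sets, and let $\tau=2\sqrt{\log(64T\sqrt\ell)}$. At most $128(\tau+1)T\ell$ indices $i$ satisfy $\|\beta(\mathsf c(K_{i+1}))-\beta(\mathsf c(K_i))\|>\rho$.*

**Proof.** We use $\mathbb E\varphi_K$ as a potential. It is non-increasing along the sequence. It is at most $M\,\mathbb E\|g\|_\infty\le M\sqrt{2\ell}\le12\rho T\ell$. Evaluating the objective at any fixed point of $K$ shows that it is at least $-4\rho T$. So its total decrease is at most $16\rho T\ell$.

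Consider $K'\subset K$. Put $J=\varphi_K-\varphi_{K'}\ge0$ and $\eta=\mathbb EJ$. Strong concavity in $a$ gives $J\ge\|a_K-a_{K'}\|^2/(2\rho)$, so

$$\|\mathbb E(a_K-a_{K'})\|\le\sqrt{2\rho\eta}.$$

Gaussian integration by parts gives $\mathbb E(b_K-b_{K'})=\mathbb E[gJ(g)]$. Since $J$ is $2M$-Lipschitz, the Gaussian Poincaré inequality gives $(\mathbb EJ^2)^{1/2}\le\eta+2M$. For a unit vector $u$, we have $\mathbb E(\langle u,g\rangle-\tau)_+^2\le e^{-\tau^2/2}$. Using $J\ge0$ and the Cauchy–Schwarz inequality,

$$\mathbb E[\langle u,g\rangle J]\le\tau\eta+e^{-\tau^2/4}(\eta+2M)\le(\tau+1)\eta+\rho/4.$$

If $\eta\le\rho/(8(\tau+1))$, the two blocks of the center thus move by at most $\rho/2$ and $3\rho/8$. Their sum moves by at most $7\rho/8$. Every jump larger than $\rho$ therefore lowers the potential by more than $\rho/(8(\tau+1))$, and the count follows. ∎

### 4.3 The certified solver

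For a point $m$, let $\Phi_m$ be the function obtained from $\Phi$ by replacing $f$ with its tangent at $\beta(m)$. It is convex and is known after two products. It satisfies

$$\Phi_m(z)\le\Phi(z)\le\Phi_m(z)+\tfrac L2\|\beta(z)-\beta(m)\|^2.\tag{11}$$

> **Algorithm 1: certified solver**
>
> Set $\delta_{\min}=\min\{\epsilon F_0/4,\ \lambda^2\epsilon^2/(128L)\}$. For $T=1,2,4,\dots$:
>
> 1. Set $z=(0,0)$ and $\delta=F_0$.
> 2. While $\delta>\delta_{\min}$, set $z\leftarrow\texttt{reduce}(z,\delta,T)$ and $\delta\leftarrow3\delta/4$.
> 3. Set $\beta=\beta(z)$ and $\theta=\theta_{\rm res}(\beta)$. If $\mathcal P(\beta)-\mathcal D(\theta)\le\epsilon F_0$, return $(\beta,\theta)$.

> **Algorithm 2: $\texttt{reduce}(\bar z,\delta,T)$**
>
> Set $\rho=\frac12\sqrt{T\delta/L}$, $\Lambda=\Phi(\bar z)-\delta/2$, $z=\bar z$, and $K=K_0$ as in (10). Repeat:
>
> 1. Set $m=(1-1/T)z+\mathsf c(K)/T$.
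> 2. Set $K\leftarrow K\cap\{\Phi_m\le\Lambda\}$. If $K$ is empty, return $z$.
> 3. Set $z^+=(1-1/T)z+\mathsf c(K)/T$. If $\Phi(z^+)<\Phi(z)$, set $z\leftarrow z^+$.
> 4. If $\Phi(z)\le\Lambda+\delta/4$, return $z$.

**Lemma 12.** *If $\Phi(\bar z)\le\Phi(z^*)+\delta$, Algorithm 2 returns a point $z$ with $\Phi(z)\le\Phi(\bar z)$ and $\Phi(z)\le\Phi(z^*)+3\delta/4$. It uses $O(T\ell\sqrt{\log(2T\ell)})$ products.*

**Proof.** By (9) and the strong convexity of $\psi$,

$$\|\bar a-a^*\|^2\le2T^2\delta/L=8T\rho^2,\qquad\|\bar b-b^*\|_1^2\le2e^2\ell T^3\delta/L\le M^2.$$

So $z^*\in K_0$. If $K$ becomes empty, some cut has removed $z^*$, and (11) gives $\Phi(z^*)>\Lambda\ge\Phi(z)-\delta/2$. If the algorithm returns at line 4, then $\Phi(z)\le\Phi(\bar z)-\delta/4$. The output is correct in both cases.

Call an iteration *short* if line 2 moves $\beta(\mathsf c(K))$ by at most $\rho$. In a short iteration, $\|\beta(z^+)-\beta(m)\|\le\rho/T$. The new center satisfies $\Phi_m\le\Lambda$. By (11) and convexity,

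$$\Phi(z^+)\le\Big(1-\frac1T\Big)\Phi(z)+\frac\Lambda T+\frac{L\rho^2}{2T^2}=\Big(1-\frac1T\Big)\Phi(z)+\frac1T\Big(\Lambda+\frac\delta8\Big).$$

The quantity $\Phi(z)-\Lambda-\delta/8$ starts at $3\delta/8$ and never increases. Each short iteration contracts it by the factor $1-1/T$. After $2T$ short iterations it is below $\delta/8$, so the algorithm has returned. Lemma 11 bounds the number of other iterations, apart from a final one in which $K$ becomes empty. Each iteration uses at most three products. ∎

**Proof of Theorem 9.** Since $\Phi\ge0$ and $\Phi(0)=F_0$, Lemma 12 applies at every call. For each $T$, the inner loop makes $O(\log(F_0/\delta_{\min}))$ calls. It ends with $\Phi(z)\le F_0$ and $\Phi(z)\le\Phi(z^*)+\delta_{\min}$.

If $T\ge T_*$, then $L\omega\le\lambda\epsilon/4$. Lemma 10 then bounds the gap by $\epsilon F_0(\frac14+\frac12+\frac14)$, so the algorithm stops. The values of $T$ that it has tried sum to at most $4T_*$, which gives the stated count. ∎

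**Remark 13 (Computation).** Only products with $X$ are counted. A center is a Gaussian average of solutions of convex programs that involve the stored gradients but not $X$. Computing it is expensive, and we make no claim about running time.

## 5. Screening

At very high accuracy, it is cheaper to discard features and read the remaining columns. The argument is that of Gap Safe rules (Ndiaye et al., 2017).

**Proposition 14.** *For $\lambda\le1$, an exact primal and dual solution of any instance of $\mathcal I(\infty)$ can be found with $\widetilde O(\lambda^{-2})$ products.*

**Proof.** Run Algorithm 1 with $L=1$ and tolerance $\lambda^2/16$. Since $F_0\le1/2$ and $\|\hat\beta\|_1\le1/(2\lambda)$, this gives a gap at most $\lambda^2/32$ after $\widetilde O(\lambda^{-4/3})$ products. The Lasso dual is $\lambda^2$-strongly concave, so $\|\theta-\hat\theta\|\le1/4$.

Let $\mathcal W=\{j:|X_j^\top\theta|\ge1/2\}$. For $j\notin\mathcal W$, we have $|X_j^\top\hat\theta|<1$, so every solution vanishes at $j$. For $j\in\mathcal W$, we have $|X_j^\top\hat\theta|\ge1/4$. Since $\|X^\top\hat\theta\|\le\|y-X\hat\beta\|/\lambda\le1/\lambda$, it follows that $|\mathcal W|\le16/\lambda^2$.

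Read these columns and solve the restricted Lasso. Its solution solves the full problem, and its residual divided by $\lambda$ is $\hat\theta$. ∎

**Proof of Theorem 3.** The lower bounds are Propositions 7 and 8.

For the upper bounds we may assume $y\neq0$. With $L=1$, $F_0\le1/2$ and $\|\hat\beta\|_1\le1/(2\lambda)$, Theorem 9 gives the first two terms of (2). Proposition 14 gives the third. Interleaving the two procedures achieves the minimum without knowledge of $R$.

These procedures also give the last two terms of (1). The first term is achieved by FISTA, whose suboptimality after $t$ iterations is at most $2R^2/(t+1)^2$ (Beck and Teboulle, 2009). ∎

## Conclusion

We have determined, up to logarithmic factors, the number of matrix-vector products needed to certify a Lasso solution. Part of the lag of the duality gap behind the suboptimality is unavoidable: in the worst case, neither dual extrapolation nor any other stopping rule removes it. Another part can be removed, since the gap of every sparse GLM can be made to decay at the rate $T^{-5/2}$. Removing the logarithmic factors, and reaching this rate with iterations as cheap as those of coordinate descent, remain open.
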